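\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Global Convergence\\ for Continual Learning on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner must recover a parameter from a stream of tasks whose data may be dependent and poorly excited. \citet{zhu} gave the almost sure rate $O(\log m/\lambda_{\min}(m))$ for a projected Newton-type learner on nonlinear regression tasks. The established route to such rates splits the increment of a Lyapunov function into several martingales and applies a strong law to each. We give a short proof that leaves the increment whole and uses no martingale limit theorem. Its only probabilistic input is that a bounded supermartingale has nonincreasing expectation. The same lemma yields the forgetting, regret and varying-parameter bounds of that paper at their stated rates. The printed theorem needs two conditions made explicit, namely bounded task sizes and a noise moment of order above two, and we show that it is false without either.
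\end{abstract}

\section{Introduction}

In continual learning (CL), tasks arrive one at a time and old data are discarded. A regularization-based learner keeps a parameter estimate together with a matrix recording which directions earlier tasks have constrained. The basic question is whether this summary suffices when the features depend arbitrarily on the past. The main theorem of \citet[Theorem 1]{zhu} says that it does. After $m$ tasks, the squared error is almost surely $O(\log m/\lambda_{\min}(m))$, where $\lambda_{\min}(m)$ is the least eigenvalue of the regularized Gram matrix. This paper simplifies the proof of that theorem.

\paragraph{Related Works.}
For linear least squares the rate is due to \citet{laiwei}; see also \citet{chenguo} and \citet{guo}. The closest predecessor of the CL theorem is \citet{zzg}, who proved it for a projected quasi-Newton method with binary observations. The algorithm is also a relative of the online Newton step \citep{hazan}. High-probability bounds for such methods are known under bounded or sub-Gaussian noise \citep{zhang16,jun,wintenberger}, and under heavy tails after the update is made robust \citep{xue}. Within CL, \citet{peng} treat dependent tasks with other estimators and sub-Gaussian data.

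Our probabilistic step comes from a different tradition. The inequality of \citet{dubins} bounds the chance that a martingale ever crosses a line in its accumulated variance. \citet{khan} gives $L_p$ versions, and \citet[Appendix B]{wang} present a proof by a bounded reciprocal potential. Lemma~\ref{lem} below is a variant of this inequality. Its potential, a truncated negative power, is a standard tool for proving transience of random walks \citep{lamperti,hryniv}.

\paragraph{Limitations of Existing Work.}
\citet{zhu} describe their proof as a stochastic Lyapunov argument combined with martingale estimation. The version we consulted omits its appendix, so we compare with the complete instance of this method in \citet[Lemma 5]{zzg}.

Firstly, that proof works term by term. It separates the residual into signal and noise, expands the Lyapunov function into six terms, estimates three martingales, and absorbs one estimate into the negative drift. Even after trimming, the method treats the linear noise term and the centered squared noise separately.

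Secondly, its main difficulty sits in a quoted theorem, the weighted martingale estimate of \citet{chenguo}. That estimate rests on Chow's local convergence theorem and Kronecker's lemma. Proofs by exponential supermartingales avoid these tools, but they need light tails or a modified algorithm.

\paragraph{Contributions.}
We keep the classical quadratic Lyapunov function and log-determinant bound \citep{laiwei,hazan}, and replace the whole stochastic analysis.
\begin{itemize}
\item We observe that when the Lyapunov increment is measured by $\min\{h^2,|h|^p\}$, its own negative drift pays for its fluctuations, up to a log-determinant increment. One bounded supermartingale then proves the theorem, with no centering, no separate martingale estimates and no convergence theorem. Appendix~\ref{app:main} contains the entire proof.
\item The same lemma gives the other three theorems of \citet{zhu}. For the main theorem, it also gives a wider range of gains and a time-uniform tail bound.
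\item We show by counterexamples that the hypotheses we make explicit cannot be dropped.
\end{itemize}

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Proofs and counterexamples are in the Appendix.

\section{Problem Formulation}

\paragraph{Basic Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_Q^2=v^\top Qv$, and $s^+=\max\{s,0\}$. Matrix inequalities refer to the semidefinite order. Given a filtration $\{\F_t\}$, put $\E_t=\E[\,\cdot\mid\F_t]$, computed from a regular conditional distribution. The letter $C$ and the constants in $O(\cdot)$ are finite and independent of time. They may depend on the sample path and change from line to line.

\paragraph{General Model Description.}
Task $t\ge1$ consists of $n_t$ samples
\[
y_{t,i}=f(x_{t,i}^\top w_t^*,z_{t,i}),\qquad 1\le i\le n_t,
\]
with features $x_{t,i}\in\mathbb R^d$, noise $z_{t,i}$ and unknown parameter $w_t^*$. Let $X_t$ be the matrix with rows $x_{t,i}^\top$, and let $y_t$ and $z_t$ be the output and noise vectors. We take $n_t$ and $X_t$ to be $\F_t$-measurable and $y_t$ to be $\F_{t+1}$-measurable. No independence is assumed within or across tasks. In Case 1 every $w_t^*$ equals $w^*$, and in Case 2 the $w_t^*$ fluctuate around $w^*$. For estimates $w_t$, put
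\[
\tw_t=w_t-w^*,\qquad \lambda_{\min}(m)=\lambda_{\min}\Big\{I+\sum_{t=1}^mX_t^\top X_t\Big\}.
\]

\paragraph{Performance Metric.}
For a loss $\Ls$, let $\ell_t(w)=\sum_i\Ls(x_{t,i}^\top w,y_{t,i})$. Forgetting, regret and the reference loss are
\[
F_m=\frac1m\sum_{t=1}^m\ell_t(w_m),\qquad
R_m=\frac1m\sum_{t=1}^m\ell_t(w_{t-1}),\qquad
\Ls_m^*=\frac1m\sum_{t=1}^m\ell_t(w^*).
\]

\subsection{Case 1: A Shared Minimizer}

Suppose that $w^*\in\mathcal H=\{w:\|w\|\le M\}$. Let $g_1(s,y)$ and $g_2(s,y)$ be the first and second derivatives of $\Ls(s,y)$ in $s$.

\begin{assum}\label{a1}
Almost surely, $\sup_tn_t<\infty$ and $\|x_{t,i}\|\le L$ for all $t,i$.
\end{assum}

\begin{assum}\label{a2}
There are constants $0<\underline\mu\le\bar\mu$ and $\alpha>2$ such that, almost surely:

(i) $\E_t\,g_1(x_{t,i}^\top w^*,y_{t,i})=0$ for all $t,i$;

(ii) $\E_t\,g_2(s,y_{t,i})\ge\underline\mu$ and $g_2(s,y_{t,i})\le\bar\mu$ for all $t,i$ and $|s|\le LM$;

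(iii) $\sup_{t,i}\E_t\max_{|s|\le LM}|g_1(s,y_{t,i})|^\alpha<\infty$.
\end{assum}

\begin{remark}\label{rem:hyp}
These are the assumptions of \citet{zhu}, with two points made explicit. They call $n_t$ finite, in contrast with $n_t\to\infty$, and we read this as bounded. They also print no moment condition in Case 1, although they impose one of order $\alpha>2$ in Case 2, so we have added (iii). Appendix~\ref{app:counter} shows that their theorem is false for unbounded $n_t$. It also shows that the theorem is false if (iii) is omitted or weakened to $\alpha=2$.

For a convex loss, $0\le g_2\le\bar\mu$, so (iii) is equivalent to $\sup_{t,i}\E_t|g_1(x_{t,i}^\top w^*,y_{t,i})|^\alpha<\infty$. For linear regression this is the noise condition of \citet{laiwei}. It holds automatically for logistic regression with binary labels and for the Gaussian saturation model. Convexity is not assumed below.
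\end{remark}

\begin{algo}[\citealp{zhu}]\label{alg1}
Fix $w_0$, $Q_0=I$ and a gain $\gamma>0$, written $\mu^2$ in the original. With $r_t=(g_1(x_{t,i}^\top w_{t-1},y_{t,i}))_{i\le n_t}$, set
\[
Q_t=Q_{t-1}+\gamma X_t^\top X_t,\qquad
w_t=\Pi_{Q_t}\big[w_{t-1}-Q_t^{-1}X_t^\top r_t\big],
\]
where $\Pi_Q$ is the projection onto $\mathcal H$ in the norm $\|\cdot\|_Q$.
\end{algo}

\subsection{Case 2: No Shared Minimizer}

Here $y_t=X_tw_t^*+z_t$, $\Ls(s,y)=(y-s)^2$ and $\Delta_t=w_t^*-w^*$. Let $\G_t$ be generated by $X_s$ for $s\le t$ and by $z_s,w_s^*$ for $s<t$. Let $\F_t=\G_t\vee\sigma(w_t^*)$.

\begin{assum}\label{a3}
For some $\beta>2$, almost surely $\E[\Delta_t\mid\G_t]=0$ and $\sup_t\E[\|\Delta_t\|^\beta\mid\G_t]<\infty$.
\end{assum}

\begin{assum}\label{a4}
For some $\alpha>2$, almost surely $\E_tz_t=0$ and $\sup_t\E_t\|z_t\|^\alpha<\infty$.
\end{assum}

\begin{assum}\label{a5}
For some $\delta\in[0,\frac12)$, almost surely $\sum_i\|x_{t,i}\|^2=O(t^\delta)$.
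\end{assum}

\begin{remark}
\citet{zhu} state Assumption~\ref{a4} for the scalar $\sum_iz_{t,i}$. We state it for the vector $z_t$, because the scalar condition does not even give consistency (Appendix~\ref{app:counter}).
\end{remark}

\begin{algo}[\citealp{zhu}]\label{alg2}
Fix $w_0$ and $Q_0=I$, and set
\[
Q_t=Q_{t-1}+t^{-\delta}X_t^\top X_t,\qquad
w_t=w_{t-1}+t^{-\delta}Q_t^{-1}X_t^\top(y_t-X_tw_{t-1}).
\]
\end{algo}

\section{Main Results}

The theorems are numbered as in \citet{zhu} and have the same rates.

\subsection{Global Convergence Results for Case 1}

\begin{thm}\label{t1}
Let Assumptions \ref{a1}--\ref{a2} hold and let $0<\gamma<2\underline\mu$. Then Algorithm~\ref{alg1} satisfies, almost surely as $m\to\infty$,
\begin{equation}\label{energy}
\|\tw_m\|_{Q_m}^2+\sum_{t=1}^m\|X_t\tw_{t-1}\|^2=O(\log m).
\end{equation}
In particular,
\begin{equation}\label{rate}
\|\tw_m\|^2=O\Big(\frac{\log m}{\lambda_{\min}(m)}\Big)\quad\text{a.s.}
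\end{equation}
\end{thm}

\begin{remark}
The original gain range is $0<\gamma<\underline\mu$. The wider range includes the least squares gain $\gamma=\underline\mu=1$.
\end{remark}

\begin{remark}
The idea of the proof is as follows. The increment of $\|\tw_t\|_{Q_t}^2$ has a part proportional to the prediction error $u_t=X_t\tw_{t-1}$ and a part quadratic in $r_t$. The first part has negative drift of order $\|u_t\|^2$. Measuring the increment by its square would require fourth moments of $r_t$. Measuring it by a power $p<2$ would produce $\|u_t\|^p$, which the drift cannot pay for. The minimum of the two has neither defect, so the increment can be handled in one piece.
\end{remark}

\begin{thm}\label{t2}
Under the hypotheses of Theorem~\ref{t1}, almost surely,
\[
F_m=\Ls_m^*+O\Big(\sqrt{\frac{\log m}{m}}\Big),\qquad
R_m=\Ls_m^*+O\Big(\frac{\log m}{m}\Big).
\]
\end{thm}

\subsection{Global Convergence Results for Case 2}

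\begin{thm}\label{t3}
Let Assumptions \ref{a3}--\ref{a5} hold. Then Algorithm~\ref{alg2} satisfies
\[
\|\tw_m\|^2=O\Big(\frac{m^\delta\log m}{\lambda_{\min}(m)}\Big)\quad\text{a.s.}
\]
\end{thm}

\begin{thm}\label{t4}
Under the hypotheses of Theorem~\ref{t3}, almost surely,
\[
F_m=\Ls_m^*+O\Big(m^\delta\sqrt{\frac{\log m}{m}}\Big),\qquad
R_m=\Ls_m^*+O\Big(\frac{m^\delta\log m}{m}\Big).
\]
\end{thm}

\section{Concluding Remarks}

The convergence rate of this continual learner follows from one expansion of a square, two conditional moment bounds and one bounded supermartingale. The proof of Theorem~\ref{t1} uses the loss only through the inequality $\E_t[u_t^\top r_t]\ge\underline\mu\|u_t\|^2$ and a moment bound on $r_t$. It therefore applies unchanged to any residual with these two properties, whether or not that residual is a gradient.

\appendix

\section{Proof of Theorem~\ref{t1}}\label{app:main}

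\begin{lemma}\label{lem}
Let $1<p\le2$ and $\psi(h)=\min\{h^2,|h|^p\}$. For any filtration $\{\F_t\}$, let $\xi_t$ be $\F_{t+1}$-measurable with $\E_t\psi(\xi_t)<\infty$ a.s. Put $b_t(\eps)=\big(\E_t[\xi_t+\eps\psi(\xi_t)]\big)^+$. Then almost surely, for all $\eps>0$,
\[
\sup_m\sum_{t=1}^m\big(\xi_t-b_t(\eps)\big)<\infty.
\]
\end{lemma}

\begin{proof}
Since $b_t(\eps)$ is nondecreasing in $\eps$, it suffices to treat each fixed $\eps\in\{1,\frac12,\frac13,\dots\}$. Write $b_t=b_t(\eps)$ and $\theta=p-1$. Choose $c\ge2$ with $8c^{-\theta}\le\theta\eps$, and let $\phi(x)=\max\{x,c\}^{-\theta}$. For $x\ge c$ and every real $h$,
\begin{equation}\label{scalar}
\phi(x-h)\le x^{-\theta}+x^{-p}\big(\theta h+8c^{-\theta}\psi(h)\big).
\end{equation}
Indeed, if $|h|\le x/2$, Taylor's formula gives $\phi(x-h)\le(x-h)^{-\theta}\le x^{-\theta}+x^{-p}(\theta h+8h^2/x)$, and $h^2/x\le x^{-\theta}\psi(h)$. If $|h|>x/2$, then $\psi(h)=|h|^p$ and $\theta|h|\le2c^{-\theta}|h|^p$. The right side of \eqref{scalar} is then at least $6c^{-\theta}(|h|/x)^p\ge c^{-\theta}=\max\phi$.

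Fix $K>0$, put $Z_m=c+K-\sum_{t\le m}(\xi_t-b_t)$, and let $\tau$ be the first time that $Z_m<c$. On the event $\{\tau\ge t\}\in\F_t$, apply \eqref{scalar} with $x=Z_{t-1}+b_t$ and $h=\xi_t$. By the choice of $c$ and the convexity of $x^{-\theta}$,
\[
\E_t\phi(Z_t)\le x^{-\theta}+\theta x^{-p}b_t\le(x-b_t)^{-\theta}=\phi(Z_{t-1}).
\]
Hence $c^{-\theta}\,\mathbb P(\tau\le m)\le\E\phi(Z_{m\wedge\tau})\le(c+K)^{-\theta}$ for every $m$. Therefore
\begin{equation}\label{tail}
\mathbb P\Big(\sup_m\sum_{t=1}^m(\xi_t-b_t)>K\Big)\le(1+K/c)^{-\theta},
\end{equation}
and the right side tends to zero as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Assume $w_0\in\mathcal H$; otherwise start the sums at $t=2$. Put $p=\min\{\alpha/2,2\}$, $\kappa=\underline\mu-\gamma/2>0$, and
\[
V_t=\|\tw_t\|_{Q_t}^2,\qquad u_t=X_t\tw_{t-1},\qquad H_t=X_tQ_t^{-1}X_t^\top,\qquad a_t=\Tr H_t.
\]
The eigenvalues of $Q_t^{-1}Q_{t-1}$ are positive, so $\gamma a_t=\Tr(I-Q_t^{-1}Q_{t-1})\le d$. Applying $1-s\le-\log s$ to these eigenvalues and telescoping gives
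\begin{equation}\label{logdet}
\gamma\sum_{t=1}^ma_t\le\log\det Q_m=O(\log m),
\end{equation}
since $\|Q_m\|=O(m)$.

Projection onto the convex set $\mathcal H$ does not increase the distance to $w^*$. Thus
\begin{equation}\label{step}
V_t\le\|\tw_{t-1}-Q_t^{-1}X_t^\top r_t\|_{Q_t}^2
=V_{t-1}+\gamma\|u_t\|^2-2u_t^\top r_t+r_t^\top H_tr_t,
\end{equation}
and so
\[
V_t-V_{t-1}+\kappa\|u_t\|^2\le\xi_t:=u_t^\top\big((\gamma+\kappa)u_t-2r_t\big)+a_t\|r_t\|^2.
\]
Integrating $g_2$ from $x_{t,i}^\top w^*$ to $x_{t,i}^\top w_{t-1}$ and using Assumption~\ref{a2}(i)--(ii) gives $\E_t[u_t^\top r_t]\ge\underline\mu\|u_t\|^2$. The sequences $\|u_t\|$, $a_t$ and $\E_t\|r_t\|^{2p}$ are almost surely bounded. Since $\gamma+\kappa-2\underline\mu=-\kappa$ and $\psi(A+B)\le\psi(2A)+\psi(2B)\le4A^2+4|B|^p$, we obtain
\begin{equation}\label{moments}
\E_t\xi_t\le-\kappa\|u_t\|^2+Ca_t,\qquad
\E_t\psi(\xi_t)\le C\big(\|u_t\|^2+a_t\big).
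\end{equation}
Take $\eps=\kappa/C$, which may depend on the path because Lemma~\ref{lem} holds for all $\eps$ at once. Then $b_t(\eps)\le(C+\kappa)a_t$. By the lemma and \eqref{logdet},
\[
V_m+\kappa\sum_{t=1}^m\|u_t\|^2\le V_0+\sum_{t=1}^m\xi_t\le O(1)+(C+\kappa)\sum_{t=1}^ma_t=O(\log m).
\]
This is \eqref{energy}. The rate \eqref{rate} follows from $V_m\ge\min\{1,\gamma\}\,\lambda_{\min}(m)\|\tw_m\|^2$.
\end{proof}

\begin{remark}
If $w_0\in\mathcal H$ and the bounds in Assumptions \ref{a1}--\ref{a2} are deterministic, then so are $C$, $\eps$ and $c$. In that case \eqref{tail} gives, for every $K>0$,
\[
\mathbb P\Big(\exists m:\ V_m>V_0+\frac{C+\kappa}{\gamma}\log\det Q_m+K\Big)\le(1+K/c)^{1-p}.
\]
\end{remark}

\section{Proofs of Theorems \ref{t2}--\ref{t4}}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $D_t(w)=\ell_t(w)-\ell_t(w^*)$ and $G_t^2=\sum_i\max_{|s|\le LM}g_1(s,y_{t,i})^2$. Then
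\[
|D_t(w)|\le G_t\|X_t(w-w^*)\|\qquad(w\in\mathcal H).
\]
Lemma~\ref{lem} applied to $G_t^2$ gives $\sum_{t\le m}G_t^2=O(m)$. Also $\gamma\sum_{t\le m}\|X_t\tw_m\|^2\le V_m$. By Cauchy--Schwarz and \eqref{energy},
\[
m|F_m-\Ls_m^*|\le\Big(\sum_{t\le m}G_t^2\Big)^{1/2}(V_m/\gamma)^{1/2}=O(\sqrt{m\log m}).
\]

For $t\ge2$, Taylor's formula and Assumption~\ref{a2} give $0\le\E_tD_t(w_{t-1})\le\bar\mu\|u_t\|^2/2$. The Lipschitz bound above gives $\E_t[D_t(w_{t-1})^2]\le C\|u_t\|^2$. Lemma~\ref{lem} applied to $\pm D_t(w_{t-1})$ now yields
\[
m|R_m-\Ls_m^*|=O\Big(1+\sum_{t\le m}\|u_t\|^2\Big)=O(\log m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Take $p=\min\{\alpha/2,\beta/2,2\}$. The matrices $\widehat X_t=t^{-\delta/2}X_t$ are almost surely bounded. Define $V_t,u_t,H_t,a_t$ as in Appendix~\ref{app:main}, with $\widehat X_t$ in place of $X_t$, and let
\[
e_t=e_t^{(1)}+e_t^{(2)},\qquad e_t^{(1)}=t^{-\delta/2}z_t,\qquad e_t^{(2)}=\widehat X_t\Delta_t.
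\]
Algorithm~\ref{alg2} is the unprojected update with features $\widehat X_t$, gain $\gamma=1$ and residual $r_t=u_t-e_t$. So $a_t\le d$, and both \eqref{logdet} and \eqref{step} hold.

Since $Q_t\ge I+\widehat X_t^\top\widehat X_t$, we have $\rho I\le I-H_t\le I$ with $\rho=(1+\sup_t\|\widehat X_t\|^2)^{-1}>0$. Substituting $r_t=u_t-e_t$ in \eqref{step} gives
\[
V_t-V_{t-1}+\rho\|u_t\|^2\le\xi_t^{(1)}+\xi_t^{(2)},\qquad
\xi_t^{(j)}:=2u_t^\top(I-H_t)e_t^{(j)}+2a_t\|e_t^{(j)}\|^2.
\]
Use the filtration $\{\F_t\}$ for $j=1$ and $\{\G_t\}$ for $j=2$. As in \eqref{moments}, the conditional means of $\xi_t^{(j)}$ and $\psi(\xi_t^{(j)})$ are at most $Ca_t$ and $C(\|u_t\|^2+a_t)$, respectively. Lemma~\ref{lem} with $\eps=\rho/(4C)$ gives
\[
\sum_{t\le m}\xi_t^{(j)}\le\frac\rho4\sum_{t\le m}\|u_t\|^2+O(\log m).
\]
Consequently,
\begin{equation}\label{energy2}
V_m+\frac\rho2\sum_{t\le m}\|u_t\|^2=O(\log m).
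\end{equation}
The theorem follows because $Q_m\ge m^{-\delta}\lambda_{\min}(m)I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Apply Lemma~\ref{lem} to $\|e_t^{(j)}\|^2$ and to $\pm u_t^\top e_t^{(j)}$, with the same filtrations. Together with \eqref{energy2}, this gives
\[
\sum_{t\le m}\|e_t\|^2=O(m),\qquad
S_m:=\sum_{t\le m}\big(\|u_t\|^2-2u_t^\top e_t\big)=O(\log m).
\]
For every $v\in\mathbb R^d$ we have $\ell_t(w^*+v)-\ell_t(w^*)=t^\delta(\|\widehat X_tv\|^2-2e_t^\top\widehat X_tv)$. Taking $v=\tw_m$ and using Cauchy--Schwarz,
\[
m|F_m-\Ls_m^*|\le m^\delta\Big[V_m+2\Big(V_m\sum_{t\le m}\|e_t\|^2\Big)^{1/2}\Big]=O\big(m^\delta\sqrt{m\log m}\big).
\]
Taking $v=\tw_{t-1}$ and summing by parts,
\[
m|R_m-\Ls_m^*|=\Big|\sum_{t\le m}t^\delta(S_t-S_{t-1})\Big|\le2m^\delta\max_{t\le m}|S_t|=O(m^\delta\log m).\qedhere
\]
\end{proof}

\section{The Explicit Hypotheses Cannot Be Dropped}\label{app:counter}

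All three examples have $d=1$ and $w^*=w_0=0$, and satisfy the assumptions as printed in \citet{zhu}.

The first two use Algorithm~\ref{alg1} with $\Ls(s,y)=(s-y)^2/2$, $x_{t,i}=1$, $M=1$ and any $\gamma\in(0,1)$. All outputs of task $t$ equal $\zeta_t$, where the $\zeta_t$ are independent and symmetric. On a path where \eqref{rate} holds, $w_t\to0$. The projection is then inactive for large $t$, so
\begin{equation}\label{invert}
\zeta_t=w_{t-1}+\frac{Q_t}{n_t}(w_t-w_{t-1}).
\end{equation}

\paragraph{Bounded variance is not enough.}
Let $n_t=1$ and $\zeta_t=0$ for $t<16$. For $t\ge16$, put $s_t^2=t\log t\log\log t$. Let $\zeta_t$ take each of the values $\pm s_t$ with probability $1/(2s_t^2)$, and let it be zero otherwise. Then $\E\zeta_t^2\le1$. Equations \eqref{rate} and \eqref{invert} would force $\zeta_t=O(\sqrt{t\log t})$. But $\sum_ts_t^{-2}=\infty$, so $|\zeta_t|=s_t$ infinitely often by the second Borel--Cantelli lemma. Thus \eqref{rate} fails almost surely.

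\paragraph{Finite task sizes are not enough.}
Let $n_t=2^t$ and let the $\zeta_t$ be fair signs. Then Assumption~\ref{a2} holds in full and $Q_t/n_t$ is bounded. Equations \eqref{rate} and \eqref{invert} would force $\zeta_t\to0$, which is impossible.

\paragraph{Centering the summed noise is not enough.}
In Case 2, take $\delta=0$, $w_t^*=0$, $n_t=2$ and $X_t=z_t=(1,-1)^\top$. Then $\sum_iz_{t,i}=0$ and $\lambda_{\min}(m)=1+2m$, yet Algorithm~\ref{alg2} gives $w_m=2m/(1+2m)\to1\ne w^*$.

\end{document}
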